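# Sharp Constants in Structured Matrix Completion: The Special Role of the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrix completion estimates the missing block of an approximately rank-$r$ matrix from a set of fully observed rows and columns. Cai, Cai and Zhang measured the error relative to that of the best rank-$r$ approximation. They proved a minimax lower bound $1/(M_1M_2)$, where $M_1,M_2$ bound from below the smallest singular values of the observed parts of the leading singular vectors. Under a singular value gap, they matched it up to a constant factor. We study when this lower bound is exact.

In the Frobenius norm it is exact in all dimensions, with or without a gap. It is attained through a semidefinite program of polynomial size that uses $M_1,M_2$ but neither the rank nor the size of the perturbation.

In contrast, suppose a unitarily invariant norm is not a multiple of the Frobenius norm on $d\times d$ matrices, where $d\ge4$ is at most the rank and each dimension of the missing block. Then the minimax constant is strictly larger, however wide the prescribed gap. For $M_1,M_2\le1/2$ we find the exact order of the excess as a function of the gap.

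Finally, suppose the size of the perturbation is known, and the rank and both missing dimensions are at least five. Then the lower bound is exact in the Schatten-$q$ norm if and only if $q=2$ or $q=\infty$.

## 1 Introduction

Matrices with an entire block missing arise when studies with different measurements are merged, in panel data, and in skeleton approximation. Cai, Cai and Zhang (2016), hereafter CCZ, called the recovery of such a block *structured matrix completion* (SMC). They developed a minimax theory in which the departure from low rank is an arbitrary deterministic matrix.

Most other guarantees concern a particular estimator. Goreinov, Tyrtyshnikov and Zamarashkin (1997) and Chiu and Demanet (2013) gave gap-free spectral norm bounds for a pseudoinverse thresholded at the level of the perturbation. Hamm and Huang (2021) proved perturbation bounds for several CUR decompositions. Exact constants are available for nuclear norm minimization (Capponi and Stojnic, 2024), under independent Gaussian noise (Yan and Wainwright, 2024), and for standard randomized sketching algorithms (Epperly and Webber, 2026). These results do not determine the best constant over all estimators in the problem of CCZ, which is the subject of this paper.

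### 1.1 The Minimax Problem

Let
$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\in\mathbb R^{p_1\times p_2},\qquad A_{11}\in\mathbb R^{m_1\times m_2},\qquad m_i<p_i .
$$
An estimator $\hat A_{22}$ is any function of $A_{11},A_{12},A_{21}$. Fix $1\le r\le\min(m_1,m_2)$. Given a singular value decomposition (SVD) of $A$, write $A_{\max(r)}$ for the sum of its first $r$ terms and $A_{-\max(r)}$ for the remainder. Let $U_{11}\in\mathbb R^{m_1\times r}$ and $V_{11}\in\mathbb R^{m_2\times r}$ consist of the first $m_1$ and $m_2$ coordinates of the $r$ leading left and right singular vectors. Put
$$
\mu_1=\sigma_{\min}(U_{11}),\qquad \mu_2=\sigma_{\min}(V_{11}).
$$

For $0<M_1,M_2<1$ and $0<\gamma\le\infty$, let $\mathcal F_r(M_1,M_2,\gamma)$ be the class of matrices that have an SVD with
$$
\mu_1\ge M_1,\qquad \mu_2\ge M_2,\qquad \sigma_{r+1}(A)\le\gamma\,\mu_1\mu_2\,\sigma_r(A).
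$$
The last condition is omitted when $\gamma=\infty$. The class studied by CCZ has $\gamma=1/2$.

For a unitarily invariant norm $N$, define the normalized minimax constant
$$
K(N,\gamma)=M_1M_2\,\inf_{\hat A_{22}}\ \sup_{A\in\mathcal F_r(M_1,M_2,\gamma)}\frac{N(\hat A_{22}-A_{22})}{N(A_{-\max(r)})},
$$
with $0/0=0$. For the Schatten-$q$ norm we write $K_q(\gamma)$. When $r\le\min(p_1-m_1,p_2-m_2)$, Theorem 1 of CCZ and the proof of their Theorem 3 give
$$
1\le K_q(1/2)\le3(1+M_1)(1+M_2),\qquad 1\le q\le\infty. \tag{1}
$$

### 1.2 Main Results

The bounds (1) do not distinguish between the norms. We show that
$$
K_2(\gamma)=1\qquad\text{for all dimensions and all }0<\gamma\le\infty .
$$
Thus the gap assumption has no effect on the minimax Frobenius error, even in the constant.

For every $q\ne2$ the lower bound in (1) can be improved. If $r$, $p_1-m_1$ and $p_2-m_2$ are at least four and $M_1,M_2\le1/2$, then
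$$
1+c_q\min(\gamma,1)\le K_q(\gamma)\le1+\min(4\gamma,1),
$$
where $c_q>0$ depends only on $q$. Theorem 3 extends this lower bound to general unitarily invariant norms. It cannot be proved by comparing two matrices, which is how the lower bound in (1) is obtained.

### 1.3 Organization of the Paper

Section 2 constructs the estimator. Section 3 states the upper and lower bounds, and Section 4 gives an explicit example. Section 5 discusses what remains open. The technical tools and the proofs of the theorems are in the Supplement.

## 2 Structured Matrix Completion: Methodology

We write $\|\cdot\|_q$, $\|\cdot\|_F$ and $\|\cdot\|$ for the Schatten-$q$, Frobenius and spectral norms, and $\langle B,C\rangle=\operatorname{tr}(B^\top C)$. A unitarily invariant norm is given by a symmetric gauge function of the singular values, so it applies to matrices of every size. We abbreviate $M=M_1M_2$. The matrix $A[D]$ has the three observed blocks, with $D$ in place of $A_{22}$.

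### 2.1 Explanations of the Observed Blocks

For $X\in\mathbb R^{(p_1-m_1)\times m_1}$ and $Y\in\mathbb R^{m_2\times(p_2-m_2)}$, put
$$
\Xi=[-X,\ I],\qquad \Upsilon=\begin{bmatrix}-Y\\ I\end{bmatrix}.
$$
We call $(X,Y,E,D)$ an *explanation* of the data if
$$
\Xi\,(A[D]-E)=0,\qquad (A[D]-E)\,\Upsilon=0. \tag{2}
$$
This says that once the perturbation $E$ is removed, the last rows and columns are linear combinations of the first ones. The explanation is *admissible* if $\|\Xi\|\le1/M_1$ and $\|\Upsilon\|\le1/M_2$. The choice $X=0$, $Y=0$, $D=0$, $E=A[0]$ is always admissible.

**Proposition 1.**

(a) *If $\mu_1,\mu_2>0$, there is an explanation with $E=A_{-\max(r)}$, $D=A_{22}$, $\|\Xi\|=1/\mu_1$ and $\|\Upsilon\|=1/\mu_2$.*

(b) *Any two explanations of the same data satisfy*
$$
D-D'=\Xi\,(E-E')\,\Upsilon'. \tag{3}
$$

**Remark 1.** By (3), the map $E\mapsto D$ on admissible explanations is well defined and $1/M$-Lipschitz in every unitarily invariant norm. Hence any two of the balls with center $D$ and radius $N(E)/M$ intersect. This is why two matrices never yield a lower bound on $K$ above one.

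To attain $K=1$ we want a point common to all these balls. That amounts to extending the Lipschitz map to $E=0$ without increasing its constant. For the Frobenius norm, such an extension exists by the theorem of Kirszbraun (1934).

### 2.2 Recovery by Semidefinite Programming

The admissible explanations form a nonconvex set, so Remark 1 does not give a tractable procedure. However, the classical proof of Kirszbraun's theorem (Schoenberg, 1953) rests on a comparison of two variances. In our setting this comparison follows from sums of squares of low degree. We can therefore use a moment relaxation (Lasserre, 2001), following the route from proofs to algorithms surveyed by Barak and Steurer (2014).

Introduce square matrices $S_1,S_2$ and write admissibility as
$$
M_1^2\,\Xi^\top\Xi+S_1^\top S_1=I,\qquad M_2^2\,\Upsilon\Upsilon^\top+S_2S_2^\top=I. \tag{4}
$$
Together, (2) and (4) are quadratic equations $g_j(z)=0$ in the entries of $z=(X,Y,E,D,S_1,S_2)$. Let $\mathcal L$ be the set of linear functionals $\ell$ on polynomials in $z$ of degree at most four such that
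$$
\ell(1)=1,\qquad \ell(f^2)\ge0,\qquad \ell(g_jf)=0\qquad\text{for all }j\text{ and all }f\text{ with }\deg f\le2 .
$$
This set is convex and contains evaluation at every solution of (2) and (4). We apply $\ell$ to matrices entrywise.

> **Algorithm 1.**
>
> 1. Input: $A_{11},A_{12},A_{21}$ and $M_1,M_2$.
> 2. Minimize over $\ell\in\mathcal L$ the convex function
> $$\Psi(\ell)=M^{-2}\,\ell(\|E\|_F^2)-\ell(\|D\|_F^2)+\|\ell(D)\|_F^2 .$$
> 3. Output $\hat A_{22}=\ell(D)$ for a minimizer $\ell$. If the infimum is not attained, output the limit of $\ell_n(D)$ along a minimizing sequence.

Step 2 is a semidefinite program of size polynomial in $p_1,p_2$.

## 3 Theoretical Analysis

We begin with the upper bounds.

**Theorem 1.** *The output of Algorithm 1 is well defined and unique. For every $A$, and every $r$ for which $\mu_1\ge M_1$ and $\mu_2\ge M_2$,*
$$
\|\hat A_{22}-A_{22}\|_F\le\frac{\|A_{-\max(r)}\|_F}{M_1M_2}. \tag{5}
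$$
*Using an $\ell\in\mathcal L$ whose objective is within $\tau$ of the infimum adds at most $2\sqrt\tau$ to this bound. Moreover, $K_2(\gamma)=1$ for all $0<\gamma\le\infty$.*

**Remark 2.** Without a gap, some knowledge of $\mu_1,\mu_2$ is necessary. Take $r=1$ and $A=\begin{bmatrix}a&1\\1&x\end{bmatrix}$ with small $a>0$. At $x=1/a$ the rank is one, so any estimator with error at most $C\sigma_2(A)/(\mu_1\mu_2)$ must output $1/a$. At $x=0$ its error is then $1/a$, whereas $\sigma_2(A)/(\mu_1\mu_2)\to2$ as $a\to0$.

**Theorem 2.**

(a) *For every unitarily invariant norm, $K(N,\gamma)\le1+\min(4\gamma,1)$.*

(b) *For $1\le q\le\infty$ and every $\gamma$, $K_q(\gamma)\le2^{|1-2/q|}$. If $q\le2$, then also $K_q(\gamma)\le\sqrt2$.*

(c) *For $t>0$ let $\hat A_{22}=A_{21}(A_{11}^\top A_{11}+t^2I)^{-1}A_{11}^\top A_{12}$. For every $r$ with $\mu_1,\mu_2>0$,*
$$
\|\hat A_{22}-A_{22}\|\le\frac{t^2+\sigma_{r+1}^2(A)}{2t\,\mu_1\mu_2}.
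$$

The next theorem shows that the excess over one in part (a) is unavoidable.

**Theorem 3 (Lower Bound).** *Let $4\le d\le\min(r,p_1-m_1,p_2-m_2)$. Let $N$ be a unitarily invariant norm whose restriction to $d\times d$ matrices is not a multiple of the Frobenius norm. There is $c>0$, depending only on $N$ and $d$, such that for all $0<M_1,M_2<1$ and $0<\gamma\le\infty$,*
$$
K(N,\gamma)\ge1+c\,(1-M_1^2)(1-M_2^2)\min(\gamma,1).
$$

Theorems 1–3, with $d=4$, immediately give the following.

**Corollary 1.** *Suppose $\min(r,p_1-m_1,p_2-m_2)\ge4$. For every $\gamma$, $K_q(\gamma)=1$ if and only if $q=2$. If $q\neq2$ and $M_1,M_2\le1/2$, then $K_q(\gamma)-1\asymp\min(\gamma,1)$, with constants depending only on $q$.*

**Remark 3.** Kirszbraun's theorem is known to fail for general norms. This does not imply Theorem 3, because the maps in (3) are very special.

Our proof uses two groups of matrices with the same observed blocks. The first group holds the estimate near a certain point. It exploits the fact that, in a non-Euclidean norm, the center of a finite set can lie outside its convex hull (Klee, 1960; Garkavi, 1964). The second group pulls the estimate away from that point, through the second-order behavior of the SVD.

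Now suppose that a bound $\|A_{-\max(r)}\|_q\le\varepsilon$ is given. The corresponding constant is
$$
K_q^\circ(\gamma)=\frac{M_1M_2}{\varepsilon}\,\inf_{\hat A_{22}}\sup\Big\{\|\hat A_{22}-A_{22}\|_q:\ A\in\mathcal F_r(M_1,M_2,\gamma),\ \|A_{-\max(r)}\|_q\le\varepsilon\Big\}.
$$
By scaling it does not depend on $\varepsilon>0$, and clearly $K_q^\circ\le K_q$.

**Theorem 4 (Known Perturbation Level).** *For every $\gamma$ and in all dimensions, $K_2^\circ(\gamma)=K_\infty^\circ(\gamma)=1$. If $\min(r,p_1-m_1,p_2-m_2)\ge5$, then $K_q^\circ(\gamma)>1$ for every other $q\in[1,\infty]$.*

In the spectral norm, the whole excess in Theorem 3 is therefore the price of not knowing $\sigma_{r+1}(A)$. For $q\notin\{2,\infty\}$, an excess remains when the level is known.

## 4 An Explicit Example

The constant produced by the proof of Theorem 3 is small. The following example shows that, without a gap, the excess can reach ten percent.

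**Proposition 2.** *Let $p_1=p_2=4$ and $m_1=m_2=r=2$. Then $\liminf K_1(\infty)\ge1.1$ as $M_1=M_2\to0$.*

*Proof.* Let $a=\operatorname{diag}(5/4,0)$. Let $L$ range over
$$
L_1=\begin{bmatrix}5/4&0\\0&1\end{bmatrix},\qquad L_2=\begin{bmatrix}4/5&-3/5\\3/5&4/5\end{bmatrix},
$$
and the matrices obtained by changing the sign of their second row, their second column, or both. Each has $\sigma_{\min}(L)=1$. Also $\|a-L_1\|_1=1$ and $\|a-L_2\|_1=5/4$.

The function $Z\mapsto\max_L\|Z-L^{-1}\|_1/\|a-L\|_1$ is convex and invariant under these sign changes. It is therefore minimized at some $Z=\operatorname{diag}(x,0)$. If $x\ge0.9$, then $\|Z-L_1^{-1}\|_1\ge1.1$. If $x\le0.9$, pairing with rotation matrices gives
$$
\|Z-L_2^{-1}\|_1\ge\sqrt{(x-8/5)^2+(6/5)^2}\ge\sqrt{1.93}>1.1\cdot\tfrac54 .
$$
So the minimum is at least $1.1$.

Fix $0<\theta<1$, put $\kappa=\theta/M_1$, and consider the matrices
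$$
A^L=\begin{bmatrix}a&\kappa I\\ \kappa I&\kappa^2L^{-1}\end{bmatrix},
$$
which share their observed blocks. Replacing $a$ by $L$ gives a matrix of rank two, so $\|A^L_{-\max(2)}\|_1\le\|a-L\|_1$.

As $\kappa\to\infty$, we have $\kappa^{-2}A^L\to\operatorname{diag}(0,L^{-1})$. Hence $U_{11},V_{11}\to0$, and the lower blocks $U_{21},V_{21}$ of the leading singular vectors approach orthogonal matrices. The singular vector equations give
$$
U_{11}U_{21}^{-1}=(aV_{11}+\kappa V_{21})(\kappa V_{11}+\kappa^2L^{-1}V_{21})^{-1}=\kappa^{-1}(L+o(1)).
$$
Thus $\kappa\mu_1\to1$, and likewise $\kappa\mu_2\to1$. Eventually every $A^L$ lies in $\mathcal F_2(M_1,M_1,\infty)$, and then $K_1(\infty)\ge1.1\,\theta^2$. Let $\theta\to1$. ∎

## 5 Discussions

For the Frobenius norm, and for the spectral norm with a known perturbation level, the lower bound of CCZ cannot be improved at all. For the remaining Schatten problems it can be improved, under the dimension conditions above, but by a factor of at most two.

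We have not found the exact value of $K_q$ for $q\ne2$. In the setting of Section 4, for instance, we can place the limiting nuclear norm constant only between $1.1$ and $\sqrt2$. In addition, Algorithm 1 has $O((p_1+p_2)^8)$ variables and is not practical for large matrices. It would be useful to attain (5) at the cost of a few SVDs.

## References

- Barak, B. and Steurer, D. (2014). Sum-of-squares proofs and the quest toward optimal algorithms. *Proc. International Congress of Mathematicians*.
- Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *J. Amer. Statist. Assoc.* 111. arXiv:1504.01823.
- Capponi, A. and Stojnic, M. (2024). Exact error in matrix completion: approximately low-rank structures and missing blocks. arXiv:2401.00578.
- Chiu, J. and Demanet, L. (2013). Sublinear randomized algorithms for skeleton decompositions. *SIAM J. Matrix Anal. Appl.* 34.
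- Epperly, E. N. and Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
- Garkavi, A. L. (1964). On the Chebyshev center and convex hull of a set. *Uspekhi Mat. Nauk* 19.
- Goreinov, S. A., Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1997). A theory of pseudoskeleton approximations. *Linear Algebra Appl.* 261.
- Hamm, K. and Huang, L. (2021). Perturbations of CUR decompositions. *SIAM J. Matrix Anal. Appl.* 42.
- Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.
- Klee, V. (1960). Circumspheres and inner products. *Math. Scand.* 8.
- Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.
- Schoenberg, I. J. (1953). On a theorem of Kirzbraun and Valentine. *Amer. Math. Monthly* 60.
- Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.
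- Wells, J. H. and Williams, L. R. (1975). *Embeddings and Extensions in Analysis*. Springer.
- Yan, Y. and Wainwright, M. J. (2024). Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.

---

# Supplement

## S1 Technical Tools

The first lemma expresses the error of any estimator of the form $A_{21}WA_{12}$. Let $J_i=[I_{m_i},0]^\top\in\mathbb R^{p_i\times m_i}$ and $a=A_{11}$.

**Lemma 1.** *For $W\in\mathbb R^{m_2\times m_1}$ put*
$$
\Pi_1=J_1(I-aW)J_1^\top,\qquad \Pi_2=J_2(I-Wa)J_2^\top,\qquad \tilde W=J_2WJ_1^\top .
$$
*Every explanation satisfies $D-A_{21}WA_{12}=\Xi\,\Gamma\,\Upsilon$, where*
$$
\Gamma=E+J_1(a-aWa)J_2^\top-\Pi_1E-E\Pi_2-E\tilde WE .
$$

The second lemma is a version of the $2\times2$ construction of CCZ.

**Lemma 2.** *Let $0<\theta<1$, and let $t$ range over a finite set of real numbers. There are $2\times2$ matrices*
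$$
b(t)=b(0)+\frac{\theta t}{M}\,e_2e_2^\top
$$
*with $\sigma_1(b(t))$ as large as desired and $\sigma_2(b(t))\le|t|$. The first coordinates of their leading left and right singular vectors exceed $M_1$ and $M_2$ in absolute value.*

The remaining lemmas are used for Theorem 3. In Lemmas 3 and 4, $d\ge4$ and $N$ is a unitarily invariant norm that is not a multiple of the Frobenius norm on $\mathbb R^{d\times d}$. We say that $\Theta$ *norms* $F$ if $\langle\Theta,F\rangle=N(F)$ and $\langle\Theta,Z\rangle\le N(Z)$ for all $Z$.

**Lemma 3.** *There are $F,\Theta\in\mathbb R^{d\times d}$ such that $\Theta$ norms $F$, the leading $2\times2$ block of $F$ is diagonal with diagonal entries at least $3$, and $\Theta_{11}+\Theta_{22}<0$.*

**Lemma 4.** *There are $B,T_1,\dots,T_n\in\mathbb R^{d\times d}$ and weights $w_k>0$ such that, with $F_k=T_k-B$ and $\Lambda=\sum_kw_kN(F_k)$:*

(a) *$F_k\ne0$ and $T_k+T_k^\top$ is positive definite for every $k$;*

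(b) *$\sum_kw_kN(F_k-Z)\ge\Lambda$ for every $Z$;*

(c) *$\sum_kw_kN\big(F_k+h(T_k^2-B^2)\big)\le\Lambda-h+O(h^2)$ as $h\downarrow0$.*

For the last lemma, let $\bar M_i=\sqrt{1-M_i^2}$, $u_i=(M_i,\bar M_i)^\top$ and $v_i=(-\bar M_i,M_i)^\top$. For $\delta>0$ put $h=\delta\bar M_1\bar M_2$, and define the $2d\times2d$ matrix
$$
A(T)=u_1u_2^\top\otimes I_d+\delta M\,v_1v_2^\top\otimes(B+hB^2)-\delta\,e_2e_2^\top\otimes T. \tag{6}
$$
Only its lower right $d\times d$ block depends on $T$.

**Lemma 5.** *Take $m_1=m_2=r=d$. The following hold for small $\delta$, with constants depending only on $B$ and $T$.*

(a) *$\sigma_d(A(T))=1+O(\delta)$.*

(b) *The singular values of $U_{11}$ are those of $M_1(I+hT+O(\delta^2))$. The singular values of $V_{11}$ are those of $M_2(I+hT^\top+O(\delta^2))$.*

(c) *The last $d$ singular values of $A(T)$ are those of $\delta M\big(T-B+h(T^2-B^2)+O(\delta^2)\big)$.*

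### Proofs of the Technical Lemmas

**Proof of Lemma 1.** Put $P=\Xi EJ_2$ and $Q=J_1^\top E\Upsilon$. By (2), $A_{21}=Xa+P$ and $A_{12}=aY+Q$. Expanding $\Xi A[D]\Upsilon=\Xi E\Upsilon$ gives $D=\Xi E\Upsilon+XaY+XQ+PY$. Therefore
$$
D-A_{21}WA_{12}=\Xi E\Upsilon+X(a-aWa)Y+X(I-aW)Q+P(I-Wa)Y-PWQ .
$$
Now substitute $X=-\Xi J_1$ and $Y=-J_2^\top\Upsilon$. ∎

**Proof of Lemma 2.** Choose $M_i'\in(M_i,1)$ with $\theta M_1'M_2'<M$. Let $u,v$ be unit vectors with first coordinates $M_1',M_2'$, and let $b(0)=\omega uv^\top$. As $\omega\to\infty$, we have $\sigma_1(b(t))/\omega\to1$, and the leading singular vectors tend to $u,v$ up to sign. Moreover,
$$
\sigma_2(b(t))=\frac{|\det b(t)|}{\sigma_1(b(t))}=|t|\cdot\frac{\theta M_1'M_2'}{M}\cdot\frac{\omega}{\sigma_1(b(t))}.
$$
Any sufficiently large $\omega$ works. ∎

**Proof of Lemma 3.** Let $g$ be the gauge function of $N$ on $\mathbb R^d$. It is Lipschitz, hence differentiable almost everywhere. Suppose $\nabla g(x)$ were parallel to $x$ almost everywhere. By Euler's identity, the locally Lipschitz function $g(x)/\|x\|_2$ would have zero gradient almost everywhere on $\mathbb R^d\setminus\{0\}$. It would be constant, contrary to the assumption on $N$.

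By the symmetries of $g$, there is therefore an $x$ with positive entries such that $y=\nabla g(x)$ exists and $(x_1,x_2)$, $(y_1,y_2)$ are linearly independent. By von Neumann's trace inequality, $\operatorname{diag}(y)$ norms $\operatorname{diag}(x)$. Choose $c_1,c_2$ with $|c_1|+|c_2|=1$ and
$$
c_1x_1+c_2x_2>0>c_1y_1+c_2y_2 .
$$
For $0<\eta<1$, let $O_1,O_2$ be orthogonal matrices whose first two columns are
$$
O_1:\quad \sum_{i\le2}\sqrt{|c_i|}\,e_i,\quad e_3;\qquad\qquad
O_2:\quad \sum_{i\le2}\operatorname{sgn}(c_i)\sqrt{|c_i|}\,e_i,\quad \eta e_3+\sqrt{1-\eta^2}\,e_4 .
$$
Put $F=O_1^\top\operatorname{diag}(x)O_2$ and $\Theta=O_1^\top\operatorname{diag}(y)O_2$. The leading block of $F$ is $\operatorname{diag}(c_1x_1+c_2x_2,\ \eta x_3)$, which is positive definite. For small $\eta$,
$$
\Theta_{11}+\Theta_{22}=c_1y_1+c_2y_2+\eta y_3<0 .
$$
Finally, multiply $F$ by a large positive constant. ∎

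**Proof of Lemma 4.** Let $P_0=\operatorname{diag}(I_2,0)$. Take $F,\Theta$ from Lemma 3 and put $\alpha=-(\Theta_{11}+\Theta_{22})/2>0$.

*The first group.* Apply to $F$ and $\Theta$ the 32 maps
$$
Z\mapsto\operatorname{diag}(O,s_1I)\,Z\,\operatorname{diag}(O,s_2I)^\top,
$$
where $O$ is a signed $2\times2$ permutation matrix and $s_1,s_2\in\{-1,1\}$. This gives pairs $F_k,\Theta_k$, $k\le32$, with $\Theta_k$ norming $F_k$. Give each the weight $w_k=1/32$. Then
$$
\sum_{k\le32}w_k\Theta_k=-\alpha P_0 .
$$

Let $B=\operatorname{diag}(-2I_2,\beta I_{d-2})$ and $T_k=B+F_k$. The leading block of $T_k$ is diagonal with diagonal entries at least one. Hence $T_k+T_k^\top$ is positive definite for all $k\le32$ once $\beta>0$ is large enough. Fix such a $\beta$, and put $C_0=\max_{k\le32}N(T_k^2-B^2)$.

*The second group.* Let $\mathsf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. For $s>0$, add the two matrices
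$$
T_\pm=\operatorname{diag}(I_2\pm s\mathsf J,\ \beta I),\qquad F_\pm=T_\pm-B=\operatorname{diag}(3I_2\pm s\mathsf J,\ 0).
$$
They satisfy (a). Put $\rho=\sqrt{9+s^2}$ and $\nu=N(P_0)$. The nonzero singular values of $F_\pm$ are $\rho,\rho$, so $N(F_\pm)=\nu\rho$.

By weak majorization, $\nu(\sigma_1(Z)+\sigma_2(Z))/2\le N(Z)$ for every $Z$. Hence $\Theta_\pm=\nu F_\pm/(2\rho)$ norms $F_\pm$. With the weights $w_\pm=\alpha\rho/(3\nu)$,
$$
w_+\Theta_++w_-\Theta_-=\alpha P_0,\qquad w_+N(F_+)+w_-N(F_-)=\tfrac23\alpha\rho^2 .
$$

*Proof of (b).* Summing over all 34 matrices gives $\sum_kw_k\Theta_k=0$. Therefore
$$
\sum_kw_kN(F_k-Z)\ge\sum_kw_k\langle\Theta_k,F_k-Z\rangle=\Lambda .
$$

*Proof of (c).* By the triangle inequality, the contribution of the first group increases by at most $C_0h$. Since $T_\pm$ commutes with $B$,
$$
F_\pm+h(T_\pm^2-B^2)=F_\pm\big(I+h(T_\pm+B)\big).
$$
On the leading block, the last factor is $(1-h)I_2\pm hs\mathsf J$. This is a rotation multiplied by $\sqrt{(1-h)^2+h^2s^2}=1-h+O(h^2)$. The sum in (c) is thus at most
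$$
\Lambda+h\big(C_0-\tfrac23\alpha\rho^2\big)+O(h^2).
$$
Neither $C_0$ nor $\alpha$ depends on $s$. Choose $s$ so that $\frac23\alpha\rho^2\ge C_0+1$. ∎

**Proof of Lemma 5.** We have $e_2=\bar M_iu_i+M_iv_i$. In the orthonormal bases $(u_1,v_1)$ and $(u_2,v_2)$, the matrix (6) becomes
$$
G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix}
=\begin{bmatrix}I-hT&-\delta\bar M_1M_2T\\-\delta M_1\bar M_2T&-\delta M(T-B-hB^2)\end{bmatrix}.
$$
Thus $G=\operatorname{diag}(I,0)+O(\delta)$, and Weyl's inequality gives (a).

The $d$th singular value of $\operatorname{diag}(I,0)$ is separated from the next by a gap of one. So the leading left and right singular subspaces move by $O(\delta)$ (Wedin, 1972). They are the column spaces of $\begin{bmatrix}I\\x\end{bmatrix}$ and $\begin{bmatrix}I\\y\end{bmatrix}$ for some $d\times d$ matrices $x,y=O(\delta)$. Since $G$ and $G^\top$ map these subspaces onto each other,
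$$
\begin{aligned}
x&=(G_{21}+G_{22}y)(G_{11}+G_{12}y)^{-1}=G_{21}+O(\delta^2M_1),\\
y&=(G_{12}^\top+G_{22}^\top x)(G_{11}^\top+G_{21}^\top x)^{-1}=G_{12}^\top+O(\delta^2M_2).
\end{aligned}
$$
Up to an orthogonal factor on the right,
$$
U_{11}=(M_1I-\bar M_1x)(I+x^\top x)^{-1/2}=M_1\big(I+hT+O(\delta^2)\big).
$$
The same calculation applies to $V_{11}$, which proves (b).

The last $d$ singular values are those of the compression of $G$ to the orthogonal complements of the two subspaces:
$$
(I+xx^\top)^{-1/2}\big(G_{22}-xG_{12}-G_{21}y^\top+xG_{11}y^\top\big)(I+yy^\top)^{-1/2}.
$$
This equals $G_{22}-G_{21}G_{12}+O(\delta^3M)$. Since $G_{21}G_{12}=\delta MhT^2$, part (c) follows. ∎

## S2 Proofs of the Results in the Main Paper

### Proof of Proposition 1

(a) Let $U_{21},V_{21}$ consist of the remaining coordinates of the leading singular vectors. Put $X=U_{21}U_{11}^\dagger$ and $Y=(V_{21}V_{11}^\dagger)^\top$. Then $\Xi A_{\max(r)}=0$ and $A_{\max(r)}\Upsilon=0$. Since $U_{21}^\top U_{21}=I-U_{11}^\top U_{11}$, we have $\|X\|^2=\mu_1^{-2}-1$. Hence $\|\Xi\|^2=1+\|X\|^2=\mu_1^{-2}$, and likewise $\|\Upsilon\|^2=\mu_2^{-2}$.

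(b) The difference $A[D]-A[D']$ is supported on the missing block. Therefore
$$
D-D'=\Xi(E-E')\Upsilon'+\Xi(A[D]-E)\Upsilon'-\Xi(A[D']-E')\Upsilon' \tag{7}
$$
holds identically in all the variables. The last two terms vanish by (2). ∎

### Proof of Theorem 1

**1. The objective is nonnegative.** Fix $\ell\in\mathcal L$, and let $\ell_2=\ell\otimes\ell$ act on polynomials in two copies $z,z'$ of the variables. Say that a polynomial has type $(i,j)$ if its degree is at most $i$ in $z$ and at most $j$ in $z'$. Two properties of $\ell_2$ are needed.

- It is nonnegative on squares of polynomials of type $(2,2)$. Indeed, its moment matrix is the Kronecker square of that of $\ell$.
- It vanishes on $g_j(z)f$ for $f$ of type $(2,4)$, and on $g_j(z')f$ for $f$ of type $(4,2)$.

Put $\Delta=E-E'$ and $f=\Xi\Delta\Upsilon'$, whose entries have type $(2,2)$. We have
$$
\|D-D'\|_F^2-\|f\|_F^2=\langle D-D'-f,\ D-D'+f\rangle .
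$$
By (7), the right side is a sum of constraints in $z$ with multipliers of type $(2,3)$, and constraints in $z'$ with multipliers of type $(3,2)$. Hence $\ell_2(\|D-D'\|_F^2)=\ell_2(\|f\|_F^2)$.

Next use the second equation of (4) in $z'$, with multipliers of type $(4,2)$, and the first equation in $z$, with multipliers of type $(2,2)$. They give
$$
\begin{aligned}
\ell_2(\|\Xi\Delta\|_F^2)-M_2^2\,\ell_2(\|f\|_F^2)&=\ell_2(\|\Xi\Delta S_2'\|_F^2)\ge0,\\
\ell_2(\|\Delta\|_F^2)-M_1^2\,\ell_2(\|\Xi\Delta\|_F^2)&=\ell_2(\|S_1\Delta\|_F^2)\ge0 .
\end{aligned}
$$
The inequalities hold because the entries of $\Xi\Delta S_2'$ and $S_1\Delta$ have type $(2,2)$. Thus $M^2\ell_2(\|D-D'\|_F^2)\le\ell_2(\|E-E'\|_F^2)$. Expanding both sides,
$$
M^2\big(\ell(\|D\|_F^2)-\|\ell(D)\|_F^2\big)\le\ell(\|E\|_F^2)-\|\ell(E)\|_F^2 .
$$
In particular $\Psi(\ell)\ge0$.

**2. The output is well defined.** For $\ell,\ell'\in\mathcal L$ and $0<s<1$,
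$$
\Psi\big((1-s)\ell+s\ell'\big)=(1-s)\Psi(\ell)+s\Psi(\ell')-s(1-s)\|\ell(D)-\ell'(D)\|_F^2. \tag{8}
$$
The set $\mathcal L$ is nonempty, so by Step 1 the infimum of $\Psi$ is finite. If $\ell$ and $\ell'$ are both within $\tau$ of it, then (8) with $s=1/2$ gives $\|\ell(D)-\ell'(D)\|_F^2\le4\tau$. Hence $\ell_n(D)$ has the same limit along all minimizing sequences.

**3. The error bound.** Let $\ell$ be within $\tau>0$ of the infimum. Let $\ell'$ be evaluation at the explanation of Proposition 1(a), completed by matrices $S_1,S_2$ satisfying (4). Put
$$
e=\|\ell(D)-A_{22}\|_F,\qquad e_0=\|A_{-\max(r)}\|_F/M .
$$
Then $\Psi(\ell')=e_0^2$. The left side of (8) is at least $\Psi(\ell)-\tau$, and $\Psi(\ell)\ge0$. Therefore
$$
(1-s)e^2\le e_0^2+\tau/s .
$$
If $e>2\sqrt\tau$, take $s=\sqrt\tau/e$ to get $(e-2\sqrt\tau)^2\le e(e-2\sqrt\tau)\le e_0^2$. So $e\le e_0+2\sqrt\tau$ in all cases. Letting $\tau\to0$ proves (5), and hence $K_2(\gamma)\le1$.

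**4. The matching lower bound.** Take $b(1)$ and $b(-1)$ from Lemma 2, with their $(2,2)$ entry placed in the missing block. Form the direct sum with a large multiple of $I_{r-1}$ inside $A_{11}$, and pad with zeros. When the leading singular values are large, both matrices lie in $\mathcal F_r(M_1,M_2,\gamma)$ and have $\|A_{-\max(r)}\|_q\le1$. They have the same observed blocks, and their missing blocks are at distance $2\theta/M$. Letting $\theta\to1$ gives
$$
1\le K_q^\circ(\gamma)\le K_q(\gamma)\qquad\text{for all }q\text{ and }\gamma. \tag{9}
$$
This completes the proof. ∎

### Proof of Theorem 2

**(a)** Choose an admissible explanation $(X',Y',E',D')$ that minimizes $N(E')$. One exists by compactness, because (2) expresses $D'$ as a continuous function of $X'$ and $E'$. Let $E=A_{-\max(r)}$. Proposition 1 gives
$$
N(D'-A_{22})\le N(E-E')/M\le2N(E)/M .
$$
So $K(N,\gamma)\le2$ for every $\gamma$.

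Now let $\gamma\le1/4$, and apply Lemma 1 with $W=(a_{\max(r)})^\dagger$. If $E=0$, then $a$ has rank at most $r$ and $\Gamma=0$. Otherwise put $\varepsilon=\|E\|$ and $L=A_{\max(r)}$. The matrices $\Pi_1,\Pi_2$ are orthogonal projections, and $J_1(a-aWa)J_2^\top=\Pi_1A\Pi_2$. Hence
$$
\Gamma=(I-\Pi_1)E(I-\Pi_2)+\Pi_1L\Pi_2-E\tilde WE .
$$
The upper left block $L_{11}$ of $L$ satisfies $\sigma_r(L_{11})\ge\mu_1\mu_2\sigma_r(A)\ge\varepsilon/\gamma$. So $\sigma_r(a)\ge\varepsilon(1/\gamma-1)$, and
$$
N(E\tilde WE)\le\frac{\gamma}{1-\gamma}N(E).
$$

In the singular bases of $a$, split $L_{11}$ into blocks $C_{ij}$, with $C_{11}$ of size $r\times r$. Since $a$ is block diagonal in these bases, $C_{12}$ and $C_{21}$ are compressions of $-E$. Also $\sigma_{\min}(C_{11})\ge\varepsilon(1/\gamma-2)$. As $L_{11}$ has rank $r$, we have $C_{22}=C_{21}C_{11}^{-1}C_{12}$. Therefore
$$
N(\Pi_1L\Pi_2)=N(C_{22})\le\frac{\gamma}{1-2\gamma}N(E).
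$$
Adding the three bounds gives $N(\Gamma)\le(1+4\gamma)N(E)$, which proves (a).

**(b)** The case $q=\infty$ follows from (a). Let $q<\infty$, let $q'$ be the conjugate exponent, and let $C$ be one of the claimed constants. It suffices to find a point common to the balls with centers $D$ and radii $C\|E\|_q/M$, over all admissible explanations. By compactness, we may consider finitely many explanations, indexed by $k$.

For a probability vector $w$, write $|F|_q=(\sum_kw_k\|F_k\|_q^q)^{1/q}$, with the usual meaning at $q=\infty$. For doubly indexed families use the weights $w_kw_l$. The function
$$
\sum_kw_k\big(\|D_k-Z\|_q^q-(C/M)^q\|E_k\|_q^q\big)
$$
is convex in $Z$ and linear in $w$. By the minimax theorem, it is enough to prove for each $w$ that
$$
v:=\min_Z|D-Z|_q\le(C/M)\,|E|_q .
$$
By duality there are $\Theta_k$ with $\sum_kw_k\Theta_k=0$ and $|\Theta|_{q'}\le1$ such that $v=\sum_kw_k\langle\Theta_k,D_k\rangle$. Using (3),
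$$
v=\frac12\sum_{k,l}w_kw_l\,\big\langle\Theta_k-\Theta_l,\ \Xi_k(E_k-E_l)\Upsilon_l\big\rangle. \tag{10}
$$

We first interpolate, as Wells and Williams (1975) do for commutative $L_q$ spaces. The map $(F_k)\mapsto(F_k-F_l)$ has norm at most $2$ for the exponents $1$ and $\infty$, and at most $\sqrt2$ for the exponent $2$. These bounds also hold for complex matrices. By the Riesz–Thorin theorem for Schatten classes, the norm is at most $2^{\max(1/q,1/q')}$ for both $q$ and $q'$. Hölder's inequality in (10) gives $v\le2^{|1-2/q|}|E|_q/M$.

Now let $q\le2$. The terms of (10) containing $E_k$ sum to $\frac12\sum_kw_k\langle G_k,\Xi_kE_k\rangle$, where $G_k=\sum_lw_l(\Theta_k-\Theta_l)\Upsilon_l^\top$. The matrix Cauchy–Schwarz inequality and $\sum_lw_l\Theta_l=0$ give
$$
G_kG_k^\top\preceq M_2^{-2}\Big(\Theta_k\Theta_k^\top+\sum_lw_l\Theta_l\Theta_l^\top\Big).
$$
Since $q'/2\ge1$, the triangle inequality and Jensen's inequality for $|\cdot|_{q'/2}$ yield $|G|_{q'}\le\sqrt2/M_2$. These terms therefore contribute at most $|E|_q/(\sqrt2M)$. The terms containing $E_l$ are bounded in the same way after transposition. Hence $v\le\sqrt2\,|E|_q/M$.

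**(c)** Apply Lemma 1 to the explanation of Proposition 1(a), with $W=(a^\top a+t^2I)^{-1}a^\top$. Then $a-aWa=t^2W^\top$, and direct expansion gives
$$
\Gamma=\frac t2\,[\,I,\ E/t\,]\;O\begin{bmatrix}I\\E/t\end{bmatrix},\qquad
O=\begin{bmatrix}2t\tilde W^\top&I-2\Pi_1\\I-2\Pi_2&-2t\tilde W\end{bmatrix}.
$$
In the singular bases of $a$, and after permuting rows and columns, $O$ is a direct sum of entries $\pm1$ and blocks
$$
\frac1{\sigma^2+t^2}\begin{bmatrix}2t\sigma&\sigma^2-t^2\\ \sigma^2-t^2&-2t\sigma\end{bmatrix},
$$
where $\sigma$ runs over the singular values of $a$. So $O$ is orthogonal, and $\|\Gamma\|\le\frac t2(1+\|E\|^2/t^2)$. Multiplying by $\|\Xi\|\,\|\Upsilon\|=1/(\mu_1\mu_2)$ finishes the proof. ∎

### Proof of Theorem 3

First let $m_1=m_2=r=d$ and $p_1=p_2=2d$. Take the family of Lemma 4 and put $A^{(k)}=A(T_k)$ as in (6), with
$$
\delta=c_1\min(\gamma,\bar M_1\bar M_2).
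$$
Here $c_1>0$ is a small constant. It and all implied constants depend only on $N$ and $d$. Note that $h\le\delta\le c_1$ and $\delta^2\le c_1h$.

**1. The matrices lie in the class.** By Lemma 4(a), there is $c_2>0$ with $\sigma_{\min}(I+hT_k)\ge1+c_2h$ for all $k$. For small $c_1$, Lemma 5(b) therefore gives $\mu_1\ge M_1$ and $\mu_2\ge M_2$. Decreasing $c_1$ further, Lemma 5(a) and (c) give
$$
\sigma_d(A^{(k)})\ge\tfrac12,\qquad 0<\|A^{(k)}_{-\max(d)}\|_1\le\tfrac14M\min(\gamma,1). \tag{11}
$$
Hence $A^{(k)}\in\mathcal F_d(M_1,M_2,\gamma)$ for every $k$.

**2. The errors are large on average.** The observed blocks do not depend on $k$, and $A^{(k)}_{22}$ equals a fixed matrix minus $\delta F_k$. For any estimator there is thus a single $Z$ with $\hat A_{22}-A^{(k)}_{22}=\delta(F_k-Z)$ for all $k$. By Lemma 4(b),
$$
\sum_kw_kN(\hat A_{22}-A_{22}^{(k)})\ge\delta\Lambda .
$$

**3. The perturbations are small on average.** By Lemmas 5(c) and 4(c), for small $c_1$,
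$$
\sum_kw_kN(A^{(k)}_{-\max(d)})\le\delta M\big(\Lambda-h+O(\delta^2)\big)\le\delta M(\Lambda-h/2).
$$
Combining this with Step 2, for every estimator there is a $k$ with
$$
N(\hat A_{22}-A_{22}^{(k)})\ge\frac{\lambda}{M}\,N(A^{(k)}_{-\max(d)}),\qquad\lambda=1+\frac h{2\Lambda}. \tag{12}
$$
Since $h\ge c_1\bar M_1^2\bar M_2^2\min(\gamma,1)$, this is the claimed bound with $c=c_1/(2\Lambda)$.

**4. General dimensions.** Take the direct sum of $A^{(k)}$ with $I_{r-d}$, placed inside $A_{11}$, and pad with zeros. This preserves $\mu_1,\mu_2$ and the nonzero singular values of the perturbation, and $\sigma_r\ge1/2$ still holds. The error on the whole missing block is at least the error on its $d\times d$ sub-block, so (12) remains valid. ∎

### Proof of Theorem 4

The case $q=2$ follows from Theorem 1 and (9). The case $q=\infty$ follows from Theorem 2(c) with $t=\varepsilon$ and (9).

Let $q\notin\{2,\infty\}$. Take the $8\times8$ matrices $A^{(k)}$ from the preceding proof, with $d=4$ and $N=\|\cdot\|_q$. Put
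$$
\varepsilon_k=\|A^{(k)}_{-\max(4)}\|_q>0,\qquad \varepsilon=\max_k\varepsilon_k,\qquad t_k=(\varepsilon^q-\varepsilon_k^q)^{1/q}.
$$
With $b$ from Lemma 2, chosen so that $\sigma_1(b(\pm t_k))\ge1$, consider the matrices
$$
A^{(k)}\oplus b(\pm t_k)\oplus I_{r-5}.
$$
Arrange them so that $A^{(k)}_{22}$ and the $(2,2)$ entry of $b$ lie in the missing block, and pad with zeros. They all have the same observed blocks, and they satisfy $\|A_{-\max(r)}\|_q\le\varepsilon$. By (11), $\sigma_r\ge1/2$ and $\sigma_{r+1}\le\varepsilon\le M\min(\gamma,1)/4$. So they belong to $\mathcal F_r(M_1,M_2,\gamma)$.

Given an estimator, choose $k$ so that (12) holds on the first sub-block. Then choose the sign so that the error in the missing entry of $b$ is at least $\theta t_k/M$. Deleting off-diagonal blocks does not increase a Schatten norm. Therefore
$$
M^q\|\hat A_{22}-A_{22}\|_q^q\ge\lambda^q\varepsilon_k^q+\theta^q(\varepsilon^q-\varepsilon_k^q)\ge\theta^q\varepsilon^q+(\lambda^q-1)\min_j\varepsilon_j^q .
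$$
The right side does not depend on the estimator, and it exceeds $\varepsilon^q$ when $\theta$ is close to one. Hence $K_q^\circ(\gamma)>1$. ∎
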